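\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\tca}{\hat\tau_{\mathrm{ca}}}
\newcommand{\tjs}{\hat\tau_{\mathrm{js}}}
\newcommand{\tne}{\hat\tau_{\mathrm{ne}}}

\begin{document}
\title{\bf When can covariate adjustment be improved in $2^K$ factorial designs? Stein's phenomenon under randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the covariate-adjusted estimator of $m$ factorial effects can be improved, in asymptotic total mean squared error over the randomization, by an estimator that never does worse. Arbitrary competitors are allowed. If the outcome regressions are linear, improvement is impossible for $m\le 2$ and always possible for $m\ge 4$. For $m=3$, where Stein's theorem suggests that it is always possible, the answer depends on the allocation and on the shapes of the residual distributions, and we give the exact condition. In particular, in a balanced $2^2$ design with additive effects, improvement is possible if and only if the residuals are not symmetric about zero given the covariates.
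\end{abstract}

\textbf{Keywords:} Admissibility; Finite-population asymptotics; Potential outcome; Shrinkage

\section{Introduction}\label{sec:intro}

Randomization-based inference for $2^K$ factorial designs treats the potential outcomes as fixed and lets the effects vary freely across units \citep{Dasgupta:2015}. Extending \citet{Lin:2013}, \citet{Lu:2016} showed that covariate adjustment with one slope per treatment combination never increases the asymptotic variance of an estimated factorial effect. Later work proved optimality among linear adjustments \citep{Li:2017,Zhao:2023}, obtained no-harm guarantees for nonlinear adjustments \citep{Cohen:2024}, and allowed many covariates \citep{LuYangWang:2023}.

We ask whether the step taken by \citet{Lu:2016} can be taken again. Is there an estimator that is never worse than the adjusted one and is sometimes better? A factorial design with two or more factors has at least three effects, so \citet{Stein:1956} suggests that there is. However, the randomization covariance matrix depends on associations between potential outcomes, which cannot be estimated. It can even be singular, as in the ``perfect co-linearity'' case that \citet{Lu:2016} treats separately when proving his central limit theorem. A signed version of that case turns out to decide the question.

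Our main result (Corollary \ref{cor:main}) is a necessary and sufficient condition, valid for all estimators, all allocations and any number $m$ of effects. Apart from gains obtained by transforming the covariates, there is no improvement for $m\le 2$. There is always one for $m\ge4$. For $m=3$ there is none exactly when the observable distributions are compatible with a singular covariance matrix. Thus a population whose own covariance matrix is a multiple of $I_3$ may admit no Stein effect, because another population produces the same data.

Shrinkage has been applied to experiments by \citet{Dimmery:2019}, \citet{Rosenman:2023} and \citet{Rosenman:2026}, and its local asymptotic theory is given by \citet{Hansen:2016}. To our knowledge, the dominance results in this literature treat the covariance matrix as known or estimable. In survey sampling, \citet{Joshi:1979} proved that sample means are jointly admissible at fixed sample sizes; our criterion is the asymptotic one of \citet{Lu:2016}. We borrow several classical ideas. Our estimator for $m\ge4$ is of the type studied by \citet{James:1961}, \citet{Bock:1975} and \citet{Berger:1976}. Our impossibility proof ends with the two-dimensional information inequality argument of \citet{Stein:1956}; see also \citet{Brown:1971}. Bounding unidentified covariances through marginal distributions follows \citet{Aronow:2014}. For $m=3$ we need one function that is subharmonic for a whole family of covariance matrices. \citet{Peres:2012} met this problem for random walks and gave a sufficient trace condition. That condition can fail here (Example \ref{ex:ellipse}), so we use an exponential barrier as in Hopf's maximum principle \citep[Chapter 3]{Gilbarg:2001}.

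Section \ref{sec:2k} recalls the design and the adjusted estimator, and Section \ref{sec:def} defines three competitors. Section \ref{sec:asy} proves that no estimator succeeds where these three fail. Section \ref{sec:discuss} discusses limitations and open questions.

\section{Covariate Adjustment under Complete Randomization}\label{sec:2k}

\subsection{Design and estimands}

Let $z_1,\ldots,z_J$ be the $J=2^K$ treatment combinations, or arms, and let $H=(h_{jl})$ be the model matrix. Its orthogonal columns $h_0,\ldots,h_{J-1}$ are the vector of ones, the $\pm1$ levels of the $K$ factors, and their entry-wise products. Unit $i=1,\ldots,N$ has potential outcomes $Y_i(z_j)$ and a covariate vector $X_i$ of fixed dimension, possibly zero. Their averages over all units are $\bar Y(z_j)$ and $\bar X$. Complete randomization puts $n_j=N\hat p_j$ units in arm $j$, with indicators $W_i(z_j)$. We observe $Y_i^{\obs}=\sum_jW_i(z_j)Y_i(z_j)$, and write $\bar Y^{\obs}(z_j)$ and $\bar X^{\obs}(z_j)$ for the averages in arm $j$.

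The estimand is
\[
\tau=\sum_{j=1}^J c_j\bar Y(z_j),
\]
where the fixed vectors $c_1,\ldots,c_J$ span $\mathbb R^m$, and the arms are labeled so that $c_1\ne0$. The factorial effects $l_1,\ldots,l_m$ correspond to
\begin{equation}\label{eq:c}
c_j=2^{1-K}(h_{jl_1},\ldots,h_{jl_m})'.
\end{equation}
Other choices of $c_j$ cover general contrasts and weighted quadratic losses.

\subsection{The adjusted estimator}

Let $\Omega_N=N^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$. The estimator of \citet{Lu:2016} is $\tca=\sum_jc_j\bar Y^{\mathrm{ca}}(z_j)$, where
\begin{align*}
\bar Y^{\mathrm{ca}}(z_j)&=\bar Y^{\obs}(z_j)-\{\bar X^{\obs}(z_j)-\bar X\}'\hat\beta_j,\\
\hat\beta_j&=\Omega_N^{-1}\,n_j^{-1}\sum_{i}W_i(z_j)(X_i-\bar X)\{Y_i^{\obs}-\bar Y^{\obs}(z_j)\},
\end{align*}
with the Moore--Penrose inverse if $\Omega_N$ is singular. A competitor $T$ is any measurable function of the observed data $O$, which consist of the assignment, the covariates and the observed outcomes. Its excess risk is
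\[
\Delta_N(T)=N\left(E_W|T-\tau|^2-E_W|\tca-\tau|^2\right),
\]
where $E_W$ averages over the assignment only and $|\cdot|$ is the Euclidean norm.

\begin{example}\label{ex:twins}
Take a balanced $2^2$ design without covariates, all three effects, and numbers $U_i$ with mean zero and variance one. If $Y_i(z_j)=\mu_j+U_i$, the asymptotic covariance matrix of $N^{1/2}\tca$ is $4I_3$, and James--Stein shrinkage helps. If $Y_i(z_j)=\mu_j+h_{j1}U_i$, the first main effect is estimated without error, and the matrix is $\mathrm{diag}(0,4,4)$. The problem is now two-dimensional. When the $U_i$ are symmetrically distributed, each arm has the same outcome distribution in the two populations.
\end{example}

\section{Three Competitors of the Adjusted Estimator}\label{sec:def}

For unit $i$ in arm $j$, let $\hat R_i=Y_i^{\obs}-\bar Y^{\mathrm{ca}}(z_j)-(X_i-\bar X)'\hat\beta_j$, and let $\hat s_j^2$ be the average of $\hat R_i^2$ in that arm. Let $\hat V=\sum_j\hat s_j^2c_jc_j'/\hat p_j$ be the Neymanian covariance estimator, and $\hat\omega$ its smallest eigenvalue. Given a point $\tau_0$, usually zero, and a map $F:\mathbb R^m\to\mathbb R^m$, consider
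\begin{equation}\label{eq:shrink}
\tca-N^{-1/2}\hat\omega\hat V^{-1/2}F\left\{N^{1/2}\hat V^{-1/2}(\tca-\tau_0)\right\},
\end{equation}
with no correction if $\hat V$ is singular. The first competitor, $\tjs$, uses the positive-part James--Stein map $F(x)=ax/\max(a,|x|^2)$ with a constant $a>0$.

The second competitor, $\tne$, is for $m=3$ and uses a non-elliptical map. For $\epsilon,\gamma\in(0,1]$ and a unit vector $e$, put $\kappa=864/(\epsilon\gamma^2)$ and $\eta=\gamma\exp(-2\kappa)/20$. For $x\in\mathbb R^3$ put
\[
r=(1+|x|^2)^{1/2},\qquad y=x/r,\qquad \xi=e'y,\qquad w=e-\xi y,
\]
and define
\begin{equation}\label{eq:field}
F_{\epsilon,\gamma,e}(x)=\frac{\eta}{4r}\left[y+\frac{\gamma}{20}\exp\{\kappa(\xi-1)\}\,w\right],\qquad F_{0,\gamma,e}=0.
\end{equation}
For $t\in\mathbb R^m$, let $\hat P_{j,t}$ be the empirical distribution of $(X_i,t'c_j\hat R_i/\hat p_j)$ in arm $j$. With $\mathcal W$ the quadratic Wasserstein distance, let
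\[
\hat\epsilon=\min\Big\{1,\ \min_{t'\hat Vt=1}\frac12\sum_{j,k}\hat p_j\hat p_k\mathcal W^2(\hat P_{j,t},\hat P_{k,t})\Big\}.
\]
Then $\tne$ is \eqref{eq:shrink} with $F=F_{\hat\epsilon,\hat\gamma,\hat e}$, where $\hat\gamma=2\hat p_1/3$ and $\hat e=\hat V^{-1/2}c_1/|\hat V^{-1/2}c_1|$.

The third competitor adds a covariate. Let $f$ be continuous with $|f|\le1$, and let $\tilde f_i$ be the least squares residual of $f(X_i)$ on $(1,X_i)$ over all $N$ units. Define
\[
\hat\tau_f=\tca-\sum_jc_j\hat\alpha_j\,n_j^{-1}\sum_iW_i(z_j)\tilde f_i,
\qquad
\hat\alpha_j=n_j^{-1}\sum_iW_i(z_j)\tilde f_iY_i^{\obs}.
\]

\section{Asymptotic Comparison with All Estimators}\label{sec:asy}

\subsection{Notation and Assumptions}

We fix $K$, the vectors $c_j$, and the arm sizes as functions of $N$. Let $P$ be a distribution of $\{X,Y(z_1),\ldots,Y(z_J)\}$. Let $R_j$ be the residual of the linear projection of $Y(z_j)$ on $(1,X)$ under $P$, and $s_j^2=ER_j^2$. Write $\mathcal P$ for the set of $P$ with finite fourth moments, invertible $\mathrm{Cov}(X)$ and all $s_j>0$.

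\begin{assumption}\label{as:1}
For each $j$, $\hat p_j\to p_j>0$.
\end{assumption}
\begin{assumption}\label{as:2}
The empirical distribution of $\{X_i,Y_i(z_1),\ldots,Y_i(z_J)\}$ converges weakly to some $P\in\mathcal P$.
\end{assumption}
\begin{assumption}\label{as:3}
The averages $N^{-1}\sum_i\{|X_i|^4+\sum_jY_i^4(z_j)\}$ are bounded.
\end{assumption}

Assumption \ref{as:1} holds throughout. A sequence of populations whose sizes tend to infinity is \emph{regular with limit $P$} if it satisfies Assumptions \ref{as:2} and \ref{as:3}. Its first and second moments then converge to those of $P$. The \emph{typical populations from $P$} are the initial segments of an i.i.d.\ sequence from $P$. They are almost surely regular.

\begin{definition}
An estimator $T$ is \emph{harmless} if $\limsup\Delta_N(T)\le0$ along every regular sequence. A distribution $P\in\mathcal P$ is \emph{improvable} if, for some harmless $T$, the excess risk $\Delta_N(T)$ at typical populations from $P$ does not tend to zero in probability.
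\end{definition}

The estimand and the risk in this definition belong to the finite population. Typical populations serve only to exclude estimators that gain at one particular sequence by having its potential outcomes built in.

Let $A_j=c_jR_j/p_j$ and $\bar A=\sum_jp_jA_j$. Define $V=\sum_jp_jE(A_jA_j')$, which is positive definite, and
\begin{equation}\label{eq:Gamma}
\Gamma=V-E(\bar A\bar A')=\frac12\sum_{j,k}p_jp_kE\{(A_j-A_k)(A_j-A_k)'\},\qquad G=V^{-1/2}\Gamma V^{-1/2}.
\end{equation}
We call the distributions of the pairs $\{X,Y(z_j)\}$ the \emph{observable margins} of $P$. They determine $V$ but not $\Gamma$. They also determine the distribution $P_{j,t}$ of $(X,t'A_j)$, the number
\[
\epsilon(P)=\min_{t'Vt=1}\frac12\sum_{j,k}p_jp_k\mathcal W^2(P_{j,t},P_{k,t}),
\]
and whether the following two conditions hold.
\begin{itemize}
\item[(C1)] $E(A_j\mid X)$ is almost surely the same for all $j$.
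\item[(C2)] For some $t\ne0$, the distribution $P_{j,t}$ is the same for all $j$. Equivalently, $\epsilon(P)=0$.
\end{itemize}
For $m=1$, (C1) is the equal-precision condition of \citet{Lu:2016}, with $E(R_j\mid X)$ in place of the slopes. For $m\ge2$, the common value in (C1) is a multiple of every $c_j$ and so vanishes. Then (C1) says that $E\{Y(z_j)\mid X\}$ is affine whenever $c_j\ne0$.

\subsection{Auxiliary Lemmas}

The first lemma collects two known facts. The moment bound follows from Theorem 4 of \citet{Hoeffding:1963}, which reduces it to sampling with replacement. For the limit theorem, see \citet[Lemma 2]{Lu:2016} and \citet{Li:2017}.

\begin{lemma}\label{lem:clt}
Let the vectors $(a_{i1},\ldots,a_{iJ})$, $i=1,\ldots,N$, have bounded empirical fourth moments and an empirical covariance matrix tending to $(\sigma_{jk})$. The statistics $N^{-1/2}\sum_i\{W_i(z_j)/\hat p_j-1\}a_{ij}$, $j=1,\ldots,J$, have bounded fourth moments. They converge jointly in distribution to a centered normal vector with covariance matrix $\mathrm{diag}(\sigma_{jj}/p_j)-(\sigma_{jk})$.
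\end{lemma}

The second lemma shows that the unidentified part of $\Gamma$ removes at most one dimension. It also finds an identified direction in which there is room to spare.

\begin{lemma}\label{lem:geom}
For $P\in\mathcal P$ and $e=V^{-1/2}c_1/|V^{-1/2}c_1|$,
\[
\epsilon(P)I\preceq G\preceq I,\qquad \tr G\ge m-1,\qquad \tr G-2e'Ge\ge m-3+2p_1/3 .
\]
\end{lemma}

\begin{proof}
The first form of $\Gamma$ in \eqref{eq:Gamma} gives $G\preceq I$. The second gives $G\succeq\epsilon(P)I$, because $P$ couples $P_{j,t}$ and $P_{k,t}$ at cost $E(t'A_j-t'A_k)^2$. Next, put
\begin{equation}\label{eq:u}
u_j=s_jV^{-1/2}c_j/p_j,\qquad U_j=R_j/s_j,\qquad M=V^{-1/2}\bar A=\sum_jp_jU_ju_j .
\end{equation}
Then $\sum_jp_ju_ju_j'=I$ and $G=I-E(MM')$. Expanding the squares gives
\[
\sum_jp_jE(U_j-u_j'M)^2=1-E|M|^2=\tr G-(m-1),
\]
which proves the second claim. Since $p_1|u_1|^2\le1$, we have $1-e'Ge=E(e'M)^2\ge p_1E(u_1'M)^2$. Hence
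\[
\tr G-2e'Ge-(m-3)\ge p_1E\{(U_1-u_1'M)^2+2(u_1'M)^2\}\ge 2p_1/3,
\]
by the inequality $(a-b)^2+2b^2\ge2a^2/3$.
\end{proof}

\begin{lemma}\label{lem:lin}
Along a regular sequence with limit $P$, let $A_{ij}$ be the function $A_j$ evaluated at unit $i$, and
\begin{equation}\label{eq:D}
D_N=N^{-1/2}\sum_i\sum_j\{W_i(z_j)/\hat p_j-1\}\,p_jA_{ij}.
\end{equation}
\begin{itemize}
\item[(a)] $E_W|N^{1/2}(\tca-\tau)-D_N|^2\to0$, $E_W|D_N|^4=O(1)$, and $D_N\to N(0,\Gamma)$ in distribution.
\item[(b)] $\hat V$ is bounded uniformly over assignments, and $(\hat V,\hat\epsilon)\to\{V,\epsilon(P)\}$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a polynomial of degree at most two in $\{X_i,Y_i(z_j)\}$. By Assumption \ref{as:3}, its average in arm $j$ has variance $O(N^{-1})$, so it converges in probability to the expectation under $P$. This average is also at most $1/\hat p_j$ times the population average of the absolute values. Thus $\hat\beta_j$ and $\hat V$ are uniformly bounded, and they converge in probability to the projection slope $\zeta_j$ and to $V$. Now
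\[
N^{1/2}(\tca-\tau)-D_N=-\sum_jc_jN^{1/2}\{\bar X^{\obs}(z_j)-\bar X\}'(\hat\beta_j-\zeta_j),
\]
and $E_W|\hat\beta_j-\zeta_j|^4\to0$. Part (a) follows from Lemma \ref{lem:clt} and the Cauchy--Schwarz inequality.

The same variance bound holds for bounded continuous functions. So the empirical distribution of $\{X_i,Y_i(z_j)\}$ in arm $j$ converges to the $j$th observable margin weakly and in second moments, and hence in $\mathcal W$, in probability. The distributions $\hat P_{j,t}$ and $P_{j,t}$ are the images of these two distributions under affine maps, whose coefficients differ by $o_P(1)$ uniformly over bounded $t$. Therefore $\mathcal W(\hat P_{j,t},P_{j,t})\to0$ in probability, uniformly over bounded $t$. Since $\hat V\to V$ and $\epsilon(P)\le1$, part (b) follows.
\end{proof}

For $m=3$, Lemma \ref{lem:geom} gives the inequality needed for James--Stein shrinkage only in the weak sense, except near the direction $e$. The map \eqref{eq:field} spreads the surplus at $e$ over all directions. We write $\nabla F$ for the Jacobian matrix.

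\begin{lemma}\label{lem:barrier}
Let $\epsilon,\gamma\in(0,1]$, $|e|=1$ and $F=F_{\epsilon,\gamma,e}$. Then $|F|\le\eta/(2r)$. If a symmetric $3\times3$ matrix $G$ satisfies $\epsilon I\preceq G\preceq I$, $\tr G\ge2$ and $\tr G-2e'Ge\ge\gamma$, then
\[
|F|^2-2\tr(G\nabla F)\le-\eta^2/(4r^2)\quad\text{on }\mathbb R^3.
\]
\end{lemma}

\begin{proof}
We have $|y|<1$, $|\xi|<1$ and $|w|=|(I-yy')e|\le1$, which gives the bound on $|F|$. Differentiation gives
\[
\nabla(y/r)=\frac{I-2yy'}{r^2},\qquad \nabla\xi=\frac wr,\qquad \nabla(w/r)=-\frac{wy'+yw'+\xi(I-yy')}{r^2}.
\]
Put $\sigma=\tr G-2y'Gy$, which is nonnegative. Since $|w'Gy|\le1$ and $0\le\tr G-y'Gy\le3$,
\begin{equation}\label{eq:bar}
\frac{4r^2}{\eta}\tr(G\nabla F)\ge\sigma+\frac{\gamma}{20}\exp\{\kappa(\xi-1)\}\,(\kappa\epsilon|w|^2-5).
\end{equation}
Moreover $1-\xi^2=e'w\le|w|$, so
\[
y'Gy=e'Ge-w'G(e+\xi y)+(1-\xi^2)\,y'Gy\le e'Ge+3|w|,
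\]
and therefore $\sigma\ge\gamma-6|w|$. If $|w|\le\gamma/12$, the right side of \eqref{eq:bar} is at least $\gamma/2-\gamma/4\ge\eta$. Otherwise $\kappa\epsilon|w|^2\ge6$, and it is at least $\gamma\exp(-2\kappa)/20=\eta$. In both cases $\tr(G\nabla F)\ge\eta^2/(4r^2)\ge|F|^2$.
\end{proof}

The last lemma constructs a two-parameter model whose score is the part of the estimation error that can be predicted from the data.

\begin{lemma}\label{lem:model}
Let $P^*\in\mathcal P$ satisfy (C1), with $\Gamma$ of rank at most two, and define $D_N$ by \eqref{eq:D} from $P^*$. There are an $m\times2$ matrix $B$ of operator norm at most one and distributions $P_{N,\theta}$, $\theta\in\mathbb R^2$, with the following properties for large $N$, uniformly over any bounded set of $\theta$. Here $E_\theta$ averages over the assignment and over $N$ i.i.d.\ units from $P_{N,\theta}$.
\begin{itemize}
\item[(a)] $P_{N,\theta}\to P^*$ in total variation. The fourth moments of $P_{N,\theta}$ and $E_\theta|D_N|^2$ are bounded.
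\item[(b)] At $\theta=0$, the data $O$ have the same distribution as under $P^*$. Their likelihood ratio $L_\theta$ with respect to $\theta=0$ is positive and polynomial in $\theta$, and $E_0(L_\theta^{-1})$ is bounded.
\item[(c)] $E_\theta|E_\theta(D_N\mid O)-B\nabla_\theta\log L_\theta|^2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $E^*$ for expectation under $P^*$, and put $\phi_j=A_j-E^*\{\bar A\mid X,Y(z_j)\}$. By (C1), $E^*(\phi_j\mid X)=0$. If $\Gamma t=0$, then \eqref{eq:Gamma} gives $t'A_j=t'\bar A$ almost surely, so $t'\phi_j=0$. Thus every $\phi_j$ takes values in the range of $\Gamma$. Let the columns of $B$ be an orthonormal basis of this range, padded with zero columns if necessary. Then $\phi_j=B\psi_j$ with $\psi_j=B'\phi_j$. Let $\psi_{jN}$ be $\psi_j1(|\psi_j|\le N^{1/8})$ minus its conditional mean given $X$. Then $|\psi_{jN}|\le2N^{1/8}$ and $\psi_{jN}\to\psi_j$ in $L^2(P^*)$.

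Define $Q_{N,\theta}$ as follows. The covariates are distributed as under $P^*$. Given $X$, the $Y(z_j)$ are independent, with densities $1+N^{-1/4}\theta'\psi_{jN}$ relative to their conditional distributions under $P^*$. These densities tend to one uniformly. Let
\[
P_{N,\theta}=(1-N^{-1/4})P^*+N^{-1/4}Q_{N,\theta}.
\]
Its $j$th observable margin has density $\ell_j=1+N^{-1/2}\theta'\psi_{jN}$ relative to that of $P^*$. Given the assignment, $D_N$ is a sum of $N$ independent terms with variances $O(N^{-1})$. It has mean zero, because $\sum_i\{W_i(z_j)/\hat p_j-1\}=0$. These facts give (a).

The likelihood ratio $L_\theta$ is the product of $\ell_j(X_i,Y_i^{\obs})$ over the units, where $j$ is the arm of unit $i$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we have $E^*(\ell_j^{-1})\le1+O(N^{-1})$. This gives (b).

Unit $i$ in arm $j$ contributes $N^{-1/2}\chi_j(X_i,Y_i^{\obs})$ to the difference in (c), where
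\[
\chi_j=(p_j/\hat p_j)A_j-E_\theta\{\bar A\mid X,Y(z_j)\}-B\psi_{jN}/\ell_j .
\]
Given the assignment, these contributions are independent and their sum has mean zero. So the expectation in (c) is at most $\sum_j\hat p_jE_\theta|\chi_j|^2$. The conditional expectation in $\chi_j$ is a convex combination of those under $P^*$ and $Q_{N,\theta}$, with weight $O(N^{-1/4})$ on the latter. Both are bounded in $L^2$, since all the margins involved have relative densities tending to one. Hence $\chi_j\to\phi_j-B\psi_j=0$ in $L^2$, which gives (c).
\end{proof}

\subsection{Main Results}

We first establish what the three competitors achieve.

\begin{theorem}\label{thm:gain}
Along any regular sequence with limit $P$, the following statements hold.
\begin{itemize}
\item[(a)] If $m\ge4$ and $0<a\le2(m-3)$, then $\Delta_N(\tjs)=\Psi_P\{N^{1/2}(\tau-\tau_0)\}+o(1)$ for a continuous function $\Psi_P$ that is negative everywhere.
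\item[(b)] If $m=3$, the same holds for $\tne$ when (C2) fails. When (C2) holds, $\Delta_N(\tne)\to0$.
\item[(c)] For every $m$ and $f$, $\Delta_N(\hat\tau_f)$ has a nonpositive limit that depends only on $P$ and $f$. If (C1) fails, this limit is negative for some $f$.
\end{itemize}
In particular, these estimators are harmless. The range in (a) is sharp: for $m\ge3$ factorial effects in a balanced design, $\tjs$ is not harmless if $a>2(m-3)$.
\end{theorem}

\begin{proof}
For (a), let $F$ be the James--Stein map. For (b), let $F=F_{\epsilon(P),2p_1/3,e}$ with $e$ as in Lemma \ref{lem:geom}. The maps \eqref{eq:field} are jointly continuous in $x$ and the parameters, including at $\epsilon=0$. In both cases the maps are uniformly bounded and vanish uniformly at infinity. By Lemma \ref{lem:lin}(b), $N^{1/2}$ times the correction in \eqref{eq:shrink} is uniformly bounded.

For $Z\sim N(0,G)$ and $x=V^{-1/2}h+Z$, define
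\[
\Psi_P(h)=E\{\omega^2F(x)'V^{-1}F(x)-2\omega F(x)'Z\},
\]
where $\omega$ is the smallest eigenvalue of $V$. This function is continuous and vanishes at infinity. Along a subsequence on which $N^{1/2}(\tau-\tau_0)\to h$, Lemma \ref{lem:lin} and uniform integrability give $\Delta_N\to\Psi_P(h)$. Along a subsequence on which $N^{1/2}|\tau-\tau_0|\to\infty$, the scaled correction tends to zero in probability, so $\Delta_N\to0$. This proves the expansion. Gaussian integration by parts \citep{Stein:1981}, which applies to the Lipschitz map $F$ also when $G$ is singular, gives
\begin{equation}\label{eq:sure}
\Psi_P(h)\le\omega E\left[|F(x)|^2-2\tr\{G\nabla F(x)\}\right],
\end{equation}
with equality if $V=\omega I$. Part (b) now follows from Lemmas \ref{lem:geom} and \ref{lem:barrier}, since $F=0$ under (C2).

For (a), the integrand in \eqref{eq:sure} is
\begin{equation}\label{eq:js}
|x|^2-2\tr G\quad\text{if }|x|^2<a,\qquad
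\frac{a}{|x|^2}\left(a-2\tr G+\frac{4x'Gx}{|x|^2}\right)\quad\text{if }|x|^2>a,
\end{equation}
and the sphere $|x|^2=a$ has probability zero. By Lemma \ref{lem:geom}, the first expression is negative and the second is nonpositive. The support of $x$ is an affine subspace, and its point $x_0$ nearest the origin satisfies $Gx_0=0$. The integrand is therefore negative near $x_0$, and $\Psi_P(h)<0$.

For sharpness, take \eqref{eq:c}, $p_j=1/J$ and $R_j=h_{jl_1}U$, where $U$ is standard normal and independent of $X$. Then $V=4I$ and $G=\mathrm{diag}(0,1,\ldots,1)$. If the first coordinate of $h$ is zero, the second expression in \eqref{eq:js} equals $a\{a-2(m-3)\}/|x|^2$. The probability of $|x|^2<a$ decays exponentially as $|h|\to\infty$. So $\Psi_P(h)>0$ for large such $h$ if $a>2(m-3)$. Every $h$ is attained by a regular sequence, since we may add a constant to the potential outcomes of each arm.

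For (c), let $\tilde f$ be the residual of $f(X)$ on $(1,X)$ under $P$. As in the proof of Lemma \ref{lem:lin}, $\hat\alpha_j$ is bounded and converges in probability to $E(\tilde fR_j)=E\{f(X)R_j\}$. Hence Lemma \ref{lem:lin}(a) holds for $\hat\tau_f$ with $A_j$ replaced by $A_j-\tilde fE\{f(X)A_j\}$. Put $d_{jk}=E\{f(X)(A_j-A_k)\}$. By \eqref{eq:Gamma},
\[
\Delta_N(\hat\tau_f)\to-\frac{2-E\tilde f^2}{2}\sum_{j,k}p_jp_k|d_{jk}|^2,
\]
and $E\tilde f^2\le1$. If all $d_{jk}$ vanish for every bounded continuous $f$, then (C1) holds.
\end{proof}

In all remaining cases, every harmless estimator is asymptotically the adjusted estimator.

\begin{theorem}\label{thm:rigid}
Let $P\in\mathcal P$ satisfy (C1). Suppose that $m\le2$, or that $m=3$ and (C2) holds. If $T$ is harmless, then at typical populations from $P$,
\[
N\,E_W|T-\tca|^2\to0\quad\text{and}\quad\Delta_N(T)\to0\quad\text{in probability.}
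\]
\end{theorem}

\begin{proof}
First, we choose a distribution $P^*$ that has the observable margins of $P$ and whose $\Gamma$ has rank at most two. If $m\le2$, take $P^*=P$. If $m=3$, take $t$ from (C2). The variables $t'A_j$ have a common variance, which is positive because the $c_j$ span $\mathbb R^3$. So $t'c_j\ne0$ for all $j$. Let $(X,U)$ have the common distribution $P_{j,t}$, and define $Y(z_j)$ under $P^*$ as its linear projection under $P$ plus $p_jU/(t'c_j)$. The observable margins are unchanged, and $t'A_j=U$ for all $j$. Hence $\Gamma t=0$ under $P^*$. In both cases Lemma \ref{lem:model} applies to $P^*$.

Second, we truncate. Let $g=N^{1/2}(T-\tca)$ and $g_b=g1(|g|\le b)$ for $b\ge1$. Then
\begin{equation}\label{eq:Delta}
\Delta_N(T)=E_W\{|g|^2+2N^{1/2}g'(\tca-\tau)\}.
\end{equation}
Along any regular sequence, harmlessness and Lemma \ref{lem:lin} give $E_W|g|^2=O(1)$, and then $\limsup E_W(|g|^2+2g'D_N)\le0$. We also have
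\[
|g|^2+2g'D_N\ge\tfrac12|g|^2+2g_b'D_N-2|D_N|^21(|D_N|>b/4).
\]
This is clear if $|g|\le b$. If $|g|>b$, the quantity $|g|^2/2+2g'D_N$ is nonnegative when $|D_N|\le b/4$, and it is always at least $-2|D_N|^2$. By Lemma \ref{lem:lin}(a), it follows that
\begin{equation}\label{eq:trunc}
\limsup E_W\left(\tfrac12|g|^2+2g_b'D_N\right)\le\delta_b,\qquad
\delta_b=2E\{|D|^21(|D|\ge b/4)\},
\end{equation}
where $D\sim N(0,\Gamma)$. The number $\delta_b$ depends on the sequence only through its limit, and $\delta_b\to0$ as $b\to\infty$.

Third, we pass to the model of Lemma \ref{lem:model}, with $D_N$ and $\delta_b$ defined from $P^*$. Consider the following function of the population:
\[
\Xi_N=E_W\left\{\tfrac12\min(|g|^2,b^2)+2g_b'D_N\right\}.
\]
Fix $C,\delta>0$. There is a weak neighborhood of $P^*$ such that $\Xi_N\le\delta_b+\delta$ for every sufficiently large population whose empirical distribution lies in that neighborhood and whose average in Assumption \ref{as:3} is at most $C$. Otherwise some regular sequence with limit $P^*$ would violate \eqref{eq:trunc}. By Lemma \ref{lem:model}(a) and the inequalities of Chebyshev and Markov, a population drawn from $P_{N,\theta}$ fails these requirements with probability at most $O(C^{-1})+o(1)$. Also $E_\theta\Xi_N^2$ is bounded, because $|\Xi_N|\le b^2+2b(E_W|D_N|^2)^{1/2}$. Taking $C$ large and $\delta$ small, we obtain $E_\theta\Xi_N\le\delta_b+o(1)$, uniformly over bounded $\theta$.

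Put $q(\theta)=E_\theta\min(|g|^2,b^2)$ and $v(\theta)=B'E_\theta g_b$, so that $|v|^2\le q$. Since $g_b$ is a bounded function of $O$, parts (b) and (c) of Lemma \ref{lem:model} give
\[
E_\theta(g_b'D_N)=E_\theta(g_b'B\nabla_\theta\log L_\theta)+o(1)=\operatorname{div}v(\theta)+o(1).
\]
Thus, for every $\rho>1$,
\begin{equation}\label{eq:div}
\tfrac12q+2\operatorname{div}v\le\delta_b+o(1)\quad\text{uniformly on }|\theta|\le\rho .
\end{equation}

Fourth, we use the fact that $\theta$ lies in the plane. Let $\varphi(\theta)$ equal $1$ for $|\theta|\le1$, equal $1-\log|\theta|/\log\rho$ for $1\le|\theta|\le\rho$, and vanish elsewhere. Then $\int|\nabla\varphi|^2=2\pi/\log\rho$. Multiply \eqref{eq:div} by $\varphi^2$, integrate by parts, and use $4\varphi|\nabla\varphi||v|\le\varphi^2q/4+16|\nabla\varphi|^2$. This gives
\[
\int_{|\theta|\le1}E_\theta\min(|g|^2,1)\,d\theta\le\int\varphi^2q\le\frac{128\pi}{\log\rho}+4\pi\rho^2\{\delta_b+o(1)\}.
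\]
The left side involves neither $b$ nor $\rho$. Letting $N$, $b$ and $\rho$ tend to infinity in that order shows that it tends to zero. So $E_{\theta_N}\min(|g|^2,1)\to0$ for some $\theta_N$ in the unit disc. By Lemma \ref{lem:model}(b),
\[
\{E_0\min(|g|,1)\}^2\le E_{\theta_N}\min(|g|^2,1)\;E_0(L_{\theta_N}^{-1})\to0 .
\]

Finally, the data have the same distribution under $P$ as at $\theta=0$. Hence $E_W|g_b|^2\to0$ in probability at typical populations from $P$, for each $b$. These populations are almost surely regular, so \eqref{eq:trunc} applies to them, with $D_N$ and $\delta_b$ now defined from $P$. Its cross term tends to zero in probability by the Cauchy--Schwarz inequality. As $b$ is arbitrary, $E_W|g|^2\to0$ in probability, and \eqref{eq:Delta} gives $\Delta_N(T)\to0$.
\end{proof}

Together, the two theorems answer our question.

\begin{corollary}\label{cor:main}
A distribution $P\in\mathcal P$ is improvable if and only if at least one of the following holds:
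\begin{itemize}
\item[(i)] $m\ge4$;
\item[(ii)] $m=3$ and (C2) fails;
\item[(iii)] (C1) fails.
\end{itemize}
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{thm:rigid}. In cases (i) and (ii), take $\tau_0=\sum_jc_jEY(z_j)$. At typical populations, $N^{1/2}(\tau-\tau_0)$ is bounded in probability, so Theorem \ref{thm:gain}(a) or (b) keeps $\Delta_N$ away from zero. In case (iii), use Theorem \ref{thm:gain}(c).
\end{proof}

For the vector of all factorial effects, every $P$ is improvable when $K\ge3$. When $K=1$, only a transformation of the covariates can give a reason to leave $\tca$. The $2^2$ design is the boundary case.

\begin{corollary}\label{cor:22}
Consider the three effects of a $2^2$ design.
\begin{itemize}
\item[(a)] $P$ is not improvable if and only if $E(R_j\mid X)=0$ for all $j$ and there are signs $\nu_j\in\{-1,1\}$ such that $\sum_j\nu_jp_j/s_j=0$ and the distribution of $(X,\nu_jR_j/s_j)$ is the same for all $j$.
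\item[(b)] Suppose that the effects are additive under $P$, so that $R_j=R$ for all $j$. Then $P$ is not improvable if and only if $R$ is symmetric about zero given $X$ and the proportions $p_j$ of some set of arms sum to $1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
As $t$ ranges over $\mathbb R^3$, the vector $(t'c_1,\ldots,t'c_4)$ ranges over all vectors with sum zero. Under (C2) the $t'A_j$ have a common variance, so after rescaling $t$ we have $t'c_j=\nu_jp_j/s_j$ and $t'A_j=\nu_jR_j/s_j$. Conversely, signs as in (a) define a $t$ that satisfies (C2). Corollary \ref{cor:main} now gives (a). In (b), the $s_j$ are equal and both signs must occur. So the condition on the signs says that $\sum_j\nu_jp_j=0$ and that $(X,R)$ and $(X,-R)$ have the same distribution. The latter implies $E(R\mid X)=0$.
\end{proof}

For instance, take a balanced $2^2$ design without covariates, and a binary outcome with the same success probability in every arm. Improvement is possible exactly when that probability differs from $1/2$.

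One might hope to replace \eqref{eq:field} by an elliptical map $F(x)=a\Lambda x/(x'\Lambda x)$, with $\Lambda$ positive definite and chosen from the observable margins. Such a map has $\tr(G\nabla F)>0$ for all $x\neq0$ if and only if
\begin{equation}\label{eq:trace}
\tr(\Lambda G)>2\lambda_{\max}(\Lambda G),
\end{equation}
which is the condition of \citet{Bock:1975} and \citet{Peres:2012}. The next example shows that no such $\Lambda$ need exist.

\begin{example}\label{ex:ellipse}
Consider the three effects of a $2^2$ design with $(p_j)=(5,1,1,1)/8$. Let the residuals be normal and independent of $X$, with $(p_j/s_j)=(1/2,1,1,1)$. By Corollary \ref{cor:22}, $P$ is improvable. We show that no $\Lambda$ satisfies \eqref{eq:trace} for all $G$ compatible with the observable margins.

The only linear relation among the vectors \eqref{eq:u} is $u_1/2+u_2+u_3+u_4=0$. Since $\sum_jp_ju_ju_j'=I$, the Gram matrix of the $p_j^{1/2}u_j$ is the projection orthogonal to $(p_j^{1/2}/s_j)$. This gives
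\[
(|u_1|^2,\ u_1'u_2,\ |u_2|^2)=(96,\ -16,\ 328)/61.
\]
For either sign, there are unit vectors $v_j\in\mathbb R^2$ with $v_1/2+v_2+v_3+v_4=0$ and $v_1\pm v_2=0$. Then $v_j=\Pi u_j$ for a $2\times3$ matrix $\Pi$. Couple the residuals by $R_j=s_jv_j'Z$ with $Z\sim N(0,I_2)$. We obtain $G=I-\Pi'\Pi$, $\tr G=2$, and $Gx=x$ for the unit vector $x$ along $u_1\pm u_2$. Hence \eqref{eq:trace} implies $\tr(\Lambda S)>0$, where $S=G-2xx'$ has trace zero.

With $e=u_1/|u_1|$, the two signs give
\[
e'Se=\frac{35}{96}-\frac{50}{147}>0\qquad\text{and}\qquad e'Se=\frac{35}{96}-\frac{98}{171}<0.
\]
Permuting arms 2, 3 and 4 gives further compatible couplings. The permutations act by orthogonal maps that fix $e$ and form the symmetry group of an equilateral triangle in $e^\perp$. So the average of $S$ over them is $(e'Se)(3ee'-I)/2$. The two averages are negative multiples of each other, and they cannot both have positive trace against $\Lambda$.
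\end{example}

\section{Concluding Remarks}\label{sec:discuss}

We have characterized the populations at which the covariate-adjusted estimator can be improved without asymptotic harm elsewhere. For a super-population estimand the covariance matrix is the estimable $V$, and three effects suffice for Stein's phenomenon. For the finite-population estimand four always suffice, and three suffice only when the data can rule out a singular covariance matrix. Our proofs of the general criterion do not use $J=2^K$, so it holds for any completely randomized experiment with a fixed number of arms.

Several questions remain. First, the gains from shrinkage are local, as usual: they vanish when $N^{1/2}|\tau-\tau_0|\to\infty$. For $m\ge4$ they can be large. The textbook constant $a=m-2$ is harmless, and in a balanced design with additive effects and $\tau=\tau_0$ it leaves at most a fraction $2/m$ of the risk. For $m=3$, however, the gain of $\tne$ is extremely small, and this estimator serves only to prove existence. We do not know the largest attainable gain. Second, our results concern the first-order risk with $K$ and the number of covariates fixed, and they do not address exact admissibility. Third, it would be useful to have the corresponding criterion for confidence regions and for rerandomized designs.

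\begin{thebibliography}{}

\bibitem[Aronow et~al., 2014]{Aronow:2014}
Aronow, P.~M., Green, D.~P., and Lee, D. K.~K. (2014).
Sharp bounds on the variance in randomized experiments.
{\em The Annals of Statistics}, 42:850--871.

\bibitem[Berger, 1976]{Berger:1976}
Berger, J.~O. (1976).
Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss.
{\em The Annals of Statistics}, 4:223--226.

\bibitem[Bock, 1975]{Bock:1975}
Bock, M.~E. (1975).
Minimax estimators of the mean of a multivariate normal distribution.
{\em The Annals of Statistics}, 3:209--218.

\bibitem[Brown, 1971]{Brown:1971}
Brown, L.~D. (1971).
Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
{\em The Annals of Mathematical Statistics}, 42:855--903.

\bibitem[Cohen and Fogarty, 2024]{Cohen:2024}
Cohen, P.~L. and Fogarty, C.~B. (2024).
No-harm calibration for generalized Oaxaca--Blinder estimators.
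{\em Biometrika}, 111:331--338.

\bibitem[Dasgupta et~al., 2015]{Dasgupta:2015}
Dasgupta, T., Pillai, N.~S., and Rubin, D.~B. (2015).
Causal inference from $2^K$ factorial designs by using potential outcomes.
{\em Journal of the Royal Statistical Society: Series B}, 77:727--753.

\bibitem[Dimmery et~al., 2019]{Dimmery:2019}
Dimmery, D., Bakshy, E., and Sekhon, J. (2019).
Shrinkage estimators in online experiments.
arXiv:1904.12918.

\bibitem[Gilbarg and Trudinger, 2001]{Gilbarg:2001}
Gilbarg, D. and Trudinger, N.~S. (2001).
{\em Elliptic Partial Differential Equations of Second Order}.
Berlin: Springer.

\bibitem[Hansen, 2016]{Hansen:2016}
Hansen, B.~E. (2016).
Efficient shrinkage in parametric models.
{\em Journal of Econometrics}, 190:115--132.

\bibitem[Hoeffding, 1963]{Hoeffding:1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58:13--30.

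\bibitem[James and Stein, 1961]{James:1961}
James, W. and Stein, C. (1961).
Estimation with quadratic loss.
In {\em Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 361--379.

\bibitem[Joshi, 1979]{Joshi:1979}
Joshi, V.~M. (1979).
Joint admissibility of the sample means as estimators of the means of finite populations.
{\em The Annals of Statistics}, 7:995--1002.

\bibitem[Li and Ding, 2017]{Li:2017}
Li, X. and Ding, P. (2017).
General forms of finite population central limit theorems with applications to causal inference.
{\em Journal of the American Statistical Association}, 112:1759--1769.

\bibitem[Lin, 2013]{Lin:2013}
Lin, W. (2013).
Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique.
{\em The Annals of Applied Statistics}, 7:295--318.

\bibitem[Lu, 2016]{Lu:2016}
Lu, J. (2016).
Covariate adjustment in randomization-based causal inference for $2^K$ factorial designs.
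arXiv:1606.05418.

\bibitem[Lu et~al., 2023]{LuYangWang:2023}
Lu, X., Yang, F., and Wang, Y. (2023).
Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates.
arXiv:2309.02073.

\bibitem[Peres et~al., 2012]{Peres:2012}
Peres, Y., Popov, S., and Sousi, P. (2012).
Self-interacting random walks.
arXiv:1203.3459.

\bibitem[Rosenman et~al., 2023]{Rosenman:2023}
Rosenman, E. T.~R., Basse, G., Owen, A.~B., and Baiocchi, M. (2023).
Combining observational and experimental datasets using shrinkage estimators.
{\em Biometrics}, 79:2961--2973.

\bibitem[Rosenman and Hunter, 2026]{Rosenman:2026}
Rosenman, E. T.~R. and Hunter, K.~B. (2026).
Adaptive experimental design using shrinkage estimators.
arXiv:2602.07404.

\bibitem[Stein, 1956]{Stein:1956}
Stein, C. (1956).
Inadmissibility of the usual estimator for the mean of a multivariate normal distribution.
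In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 197--206.

\bibitem[Stein, 1981]{Stein:1981}
Stein, C. (1981).
Estimation of the mean of a multivariate normal distribution.
{\em The Annals of Statistics}, 9:1135--1151.

\bibitem[Zhao and Ding, 2023]{Zhao:2023}
Zhao, A. and Ding, P. (2023).
Covariate adjustment in multiarmed, possibly factorial experiments.
{\em Journal of the Royal Statistical Society: Series B}, 85:1--23.

\end{thebibliography}

\end{document}
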